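\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}

\title{Linear Convergence of Distributed Mirror Descent for Every Mirror Map:\\ Randomized Integral Feedback and the Limits of Deterministic Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror descent converges linearly, at a rate independent of the mirror map, when the objective is smooth and strongly convex relative to that map. We ask whether a network of agents can do the same when, as in \citet{sun2020b}, only the sum of the local functions is strongly convex. We show that it can if the feedback is randomized. Each agent multiplies its disagreement signal by a small private random gain. The resulting integral feedback algorithm converges globally for every Legendre mirror map, at a linear rate arbitrarily close to the centralized one. It uses a constant step-size and a fixed number of communication rounds per step, and it allows dynamic networks and nonconvex local functions. We also prove that deterministic inexact averaging, however accurate, cannot give such a guarantee. Its worst-case error after $T$ steps is of order $1/T$ for convex local functions, and does not tend to zero for nonconvex ones. More generally, every deterministic black-box method gains a geometric factor only from points at which all agents evaluate their gradients in exact agreement.
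\end{abstract}

\section{Introduction}

In distributed optimization, agents on a network minimize the average of their local cost functions by exchanging messages with their neighbors. The natural benchmark is the centralized method that sees the whole objective. For gradient descent, the linear convergence of this benchmark can be recovered. Gradient tracking \citep{shi2015,nedic2017} and integral feedback \citep{gharesifard2014,kia2015} remove the bias of local averaging without a diminishing step-size, and it is enough that the global function be strongly convex \citep{shi2015}. The latter point matters because a single agent rarely has enough data to determine the solution.

Mirror descent \citep{nemirovsky1983} adapts to the geometry of a problem through a distance generating function (DGF). If the objective is $L$-smooth and $\mu$-strongly convex \emph{relative} to the DGF, the error contracts by the factor $1-\mu/L$ at every step \citep{bauschke2017,lu2018}. This guarantee is global, and it involves neither the dimension nor any regularity constant of the DGF. That is what makes it useful, since entropies, barriers and quartic DGFs all have unbounded curvature.

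To our knowledge, no distributed method based on local averaging has been shown to have such a guarantee. \citet{sun2020a} introduced distributed mirror descent with integral feedback. \citet{sun2020b} proved that its continuous-time form converges exponentially near the optimum when only the global function is strongly convex. They gave no explicit rate, and they left discrete time and dynamic networks open. Global linear rates were then obtained by \citet{sun2021} and, in continuous time, by \citet{borovykh2022}. Both works assume strongly convex local functions and a smooth, strongly convex DGF, and their rates depend on the condition number of the DGF. Under relative smoothness, \citet{qiu2026} prove an $O(1/T)$ stationarity bound for DGFs whose Hessian satisfies a uniform continuity condition, and \citet{xu2026} prove sublinear bounds for trajectories confined to a compact set. The asynchronous method of \citet{chraibi2024} handles general DGFs, but it uses a central server and its guarantee is asymptotic.

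The difficulty is that the curvature of the global function is divided among the agents. For a general DGF, this division can change abruptly from point to point. If the agents disagree even slightly, each may sit at a point where the curvature belongs to the others, and then nobody sees it. We show how to overcome this obstacle, and we show that deterministic averaging cannot.

Our main result (Theorem~\ref{thm:main}) concerns an integral feedback algorithm with small random gains. The gains do not make the iterates of the agents equal, but they make their \emph{distributions} nearly equal, and this restores the curvature in expectation. For every Legendre DGF and any chosen $\theta\in(0,1/4]$, the algorithm converges globally with factor $1-(1-\theta)^2\mu/L$. Our second result (Theorem~\ref{thm:lower}) is a lower bound for all deterministic black-box methods, with unlimited communication, in terms of the number of points at which the agents agree exactly. It implies that the discrete-time algorithms of \citet{sun2020b} and \citet{sun2021} have no linear rate that is uniform over DGFs. The same holds for our own algorithm once its gains are fixed in advance (Corollary~\ref{cor:avg}).

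Several ingredients come from earlier work. Viewing iterates as minimizers of averaged surrogate functions is standard for incremental methods \citep{mairal2015,chraibi2024}. Injecting a perturbation to smooth a nonlinearity is the idea behind dither in control \citep{zames1976} and randomized smoothing \citep{duchi2012}, and Lemma~\ref{lem:law} is a minorization of Doeblin type. The lower bound uses a resisting oracle \citep{nemirovsky1983}. Treating the DGF as part of the hard instance, and using strict convex interpolation for Bregman methods, are due to \citet{dragomir2022}, who proved the centralized $1/T$ lower bound without strong convexity. Other gaps between deterministic and randomized methods are known for Euclidean finite sums \citep{woodworth2016} and for nonsmooth nonconvex problems \citep{jordan2023}.

\section{Problem Formulation}

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector in $\R^n$, and $J=\frac1n\one\one^\top$. For $v\in\R^n$ we set $\bar v=\frac1n\sum_i v_i$ and $|v|_1=\frac1n\sum_i|v_i|$. An $n\times n$ matrix acts on a list of $n$ vectors, or of $n$ functions, by forming linear combinations of its members. We write $g\simeq h$ if the functions $g$ and $h$ differ by a constant. For $h$ differentiable at $x'$,
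\[
\Dc_h(x,x')\triangleq h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle .
\]

\subsection{Distributed Optimization}

Let $\Xc\subseteq\R^d$ be convex with nonempty interior $\Xc^\circ$. (A set such as the simplex is regarded as a subset of its affine hull.) There are $n\ge2$ agents, agent $i$ holds $f_i:\Xc\to\R$, and the task is
\begin{equation}\label{eq:problem}
\underset{x\in\Xc}{\text{minimize}}\quad F(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}

\begin{assumption}\label{as:basic}
Each $f_i$ is differentiable on $\Xc^\circ$, $F$ attains its minimum $F^\star$ at a point $x^\star\in\Xc$, and each $f_i+F$ is bounded below on $\Xc$.
\end{assumption}

The last condition holds whenever the local costs are bounded below. The minimizer may lie on the boundary of $\Xc$. We measure the heterogeneity of the agents by
\[
\Delta\triangleq\frac1n\sum_{i=1}^n\Big[(f_i+F)(x^\star)-\inf_{\Xc}(f_i+F)\Big].
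\]

\subsection{Network Settings}

Iteration $k$ uses two approximate averaging operations, described by matrices $P_k$ and $Q_k$. They do not depend on the random gains introduced below.

\begin{assumption}\label{as:net}
There is $\delta\in(0,1)$ such that, for every $k$, all rows and columns of $P_k$ and $Q_k$ sum to one, and all entries of $P_k-J$ and $Q_k-J$ are at most $\delta/n$ in absolute value.
\end{assumption}

Such matrices result from ordinary neighbor communication. Suppose that each round applies a doubly stochastic matrix supported on the current, possibly directed, graph. Suppose also that the product $W$ of any $s$ consecutive rounds satisfies $\|W-J\|_2\le1-\gamma$. This is the usual joint connectivity condition for dynamic networks \citep{nedic2017}. Since $(W-J)(W'-J)=WW'-J$ for doubly stochastic matrices, a block of $s\lceil\gamma^{-1}\log(n/\delta)\rceil$ rounds satisfies Assumption~\ref{as:net}. On a fixed undirected graph with spectral gap $\gamma$, Chebyshev acceleration needs only $O(\gamma^{-1/2}\log(n/\delta))$ rounds \citep{scaman2017}.

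\subsection{Mirror Descent}

\begin{assumption}\label{as:dgf}
The DGF $\phi$ is a closed convex function with domain $\Xc$. It is Legendre, that is, differentiable and strictly convex on $\Xc^\circ$, with $\|\nabla\phi\|\to\infty$ at the boundary of $\Xc^\circ$.
\end{assumption}

Let $\phi^\star$ be the convex conjugate of $\phi$, and let $\Zc$ be the interior of its domain. We use two standard facts \citep[Theorem 26.5 and Corollary 14.2.2]{rockafellar1970}. First, $\nabla\phi:\Xc^\circ\to\Zc$ is a homeomorphism with inverse $\nabla\phi^\star$. Second,
\begin{equation}\label{eq:coercive}
z\in\Zc\quad\Longleftrightarrow\quad \phi-\langle z,\cdot\rangle\ \text{has bounded sublevel sets.}
\end{equation}

\begin{assumption}\label{as:rel}
There are constants $L\ge\mu>0$ and $\ell\ge0$ such that, for all $x\in\Xc$, $x'\in\Xc^\circ$ and $i\in[n]$,
\[
-\ell\,\Dc_\phi(x,x')\le\Dc_{f_i}(x,x')\le L\,\Dc_\phi(x,x'),
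\qquad
\Dc_F(x,x')\ge\mu\,\Dc_\phi(x,x').
\]
\end{assumption}

Convex local functions correspond to $\ell=0$. Under these assumptions, centralized mirror descent $\nabla\phi(x^{k+1})=\nabla\phi(x^k)-\frac1L\nabla F(x^k)$ satisfies \citep{lu2018}
\begin{equation}\label{eq:central}
\Dc_\phi(x^\star,x^k)\le(1-\mu/L)^k\,\Dc_\phi(x^\star,x^0).
\end{equation}
This is the rate we want to match.

\subsection{Distributed Mirror Descent with Randomized Integral Feedback}

Agent $i$ starts from any $x_i^0\in\Xc^\circ$, with $z_i^0=\nabla\phi(x_i^0)$ and $y_i^0=0$. At iteration $k$ it draws a gain $\xi_i^k$ uniformly from $[-\sigma,\sigma]$, independently of everything else, and computes
\begin{equation}\label{eq:alg}
\begin{aligned}
u_i^k&=z_i^k-\eta\nabla f_i(x_i^k)-y_i^k,\\
e_i^k&=u_i^k-\textstyle\sum_j[P_k]_{ij}\,u_j^k,\\
y_i^{k+1}&=y_i^k+e_i^k,\\
z_i^{k+1}&=\textstyle\sum_j[Q_k]_{ij}\,\big(u_j^k+\xi_j^k e_j^k\big),\\
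x_i^{k+1}&=\nabla\phi^\star(z_i^{k+1}).
\end{aligned}
\end{equation}
Here $e_i^k$ is the disagreement signal and $y_i^k$ is its integral. If the gains are zero and $Q_k=P_k$, then $z^{k+1}_i=z^k_i-\eta\nabla f_i(x^k_i)-e^k_i-y^k_i$. This is proportional-integral feedback, with the disagreement measured in the dual space as in \citet{sun2021}, and after the gradient step as in exact diffusion \citep{yuan2019}. The new element is the term $\xi_j^ke_j^k$. It vanishes at consensus, so it leaves no residual noise. It requires no leader and no shared randomness.

All parameters are determined by one number $\theta\in(0,1/4]$:
\begin{equation}\label{eq:param}
\eta=\frac{1-\theta}{L},\qquad \sigma=\frac{\theta^2}{5},\qquad \delta\le\frac{\theta^3}{10\,n}\cdot\frac{\mu}{\mu+\ell}.
\end{equation}

\section{Main Results}

We first rewrite \eqref{eq:alg} in variables suited to a general DGF, and then prove linear convergence.

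\subsection{Transformation to Function Variables}

For a general DGF there is no norm in which to measure the disagreement. We therefore replace each vector in \eqref{eq:alg} by a function on $\Xc$, and compare these functions pointwise. Let $\tilde f_i=f_i+F-\inf_\Xc(f_i+F)\ge0$. The average of the $\tilde f_i$ is $\tilde F=2(F-F^\star)+\Delta$. Set
\[
M_i^0=\Dc_\phi(\cdot,x_i^0)+\eta\Delta,\qquad Y_i^0=\eta(\tilde f_i-\tilde F).
\]
With $\Xi_k=\mathrm{diag}\{\xi_1^k,\dots,\xi_n^k\}$, define recursively
\begin{equation}\label{eq:fun}
\begin{gathered}
B_i^k=\theta M_i^k+\big[(1-\theta)\Dc_\phi(\cdot,x_i^k)-\eta\Dc_{f_i}(\cdot,x_i^k)\big]+\eta(F-F^\star),\\
U^k=B^k+Y^k,\qquad E^k=(I-P_k)U^k,\\
Y^{k+1}=Y^k-E^k,\qquad M^{k+1}=Q_k\big(U^k+\Xi_kE^k\big).
\end{gathered}
\end{equation}
These functions appear only in the analysis. We will see that $M_i^k$ is the function that agent $i$ minimizes to obtain $x_i^k$. Write $b_k=\frac1n\sum_iB_i^k$. The bracket in \eqref{eq:fun} is nonnegative because $\eta L=1-\theta$, so
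\begin{equation}\label{eq:Blow}
B_i^k\ge\theta M_i^k+\eta(F-F^\star)\quad\text{on }\Xc.
\end{equation}
Our Lyapunov function is $V_k\triangleq b_k(x^\star)$.

\subsection{Linear Convergence}

Define the error and the initial constant by
\[
\mathcal E_k\triangleq\max_{i\in[n]}\Big[\Dc_\phi(x^\star,x_i^k)+\frac{F(x_i^k)-F^\star}{2L}\Big],
\qquad
C_0\triangleq\Big(1+\frac\ell L\Big)\frac1n\sum_{i=1}^n\Dc_\phi(x^\star,x_i^0)+\frac\Delta L .
\]

\begin{theorem}[Main Result]\label{thm:main}
Let Assumptions \ref{as:basic}--\ref{as:rel} and \eqref{eq:param} hold, and let $\rho=1-(1-\theta)^2\mu/L$. Then algorithm \eqref{eq:alg} is well defined for every realization of the gains, and
\[
\E[\mathcal E_{k+1}]\le(1+\theta)\,C_0\,\rho^k\qquad\text{for all }k\ge0.
\]
Moreover, for any $p\in(0,1)$, with probability at least $1-p$ the bound $\mathcal E_{k+1}\le(1+\theta)C_0\rho^k/p$ holds for all $k$ simultaneously.
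\end{theorem}

\begin{proof}
We use Lemmas \ref{lem:model} and \ref{lem:law}, which are proved below. Let $\E_k$ denote expectation given the gains of iterations $0,\dots,k-1$. These gains determine $u^k$, $e^k$, $U^k$, $E^k$ and $V_k$. All random variables below are continuous functions of finitely many bounded gains, and hence integrable.

By Lemma~\ref{lem:model}, the iterates are well defined, $M_i^{k+1}\simeq\phi-\langle z_i^{k+1},\cdot\rangle$, and
\[
(1-\theta)\eta(F-F^\star)\le(1-\theta)b_k\le M_i^{k+1}\le(1+\theta)b_k\quad\text{on }\Xc .
\]
Since $z_i^{k+1}=\nabla\phi(x_i^{k+1})$, we have $\Dc_\phi(x^\star,x_i^{k+1})=M_i^{k+1}(x^\star)-M_i^{k+1}(x_i^{k+1})$. Therefore, for every realization,
\begin{equation}\label{eq:sure}
\Dc_\phi(x^\star,x_i^{k+1})+(1-\theta)\eta\big(F(x_i^{k+1})-F^\star\big)\le M_i^{k+1}(x^\star)\le(1+\theta)V_k .
\end{equation}
As $(1-\theta)\eta\ge1/(2L)$, this gives $\mathcal E_{k+1}\le(1+\theta)V_k$. It remains to show that $V_k$ contracts.

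For $z\in\Zc$, put $\Phi(z)=\Dc_\phi(x^\star,\nabla\phi^\star(z))$ and $\Psi_i(z)=\Dc_{f_i}(x^\star,\nabla\phi^\star(z))-\mu\Phi(z)$. By \eqref{eq:fun},
\begin{equation}\label{eq:V}
V_{k+1}=\frac1n\sum_{i=1}^n\Big[\theta M_i^{k+1}(x^\star)+(1-\theta-\eta\mu)\,\Phi(z_i^{k+1})-\eta\,\Psi_i(z_i^{k+1})\Big].
\end{equation}
The gains have mean zero, the columns of $Q_k$ sum to one, and $\sum_iY_i^k=0$ by Lemma~\ref{lem:model}. Hence $\frac1n\sum_i\E_kM_i^{k+1}(x^\star)=V_k$. Also $1-\theta-\eta\mu\ge0$, and $\Phi(z_i^{k+1})\le M_i^{k+1}(x^\star)$ by \eqref{eq:sure}. It follows that
\begin{equation}\label{eq:V2}
\E_kV_{k+1}\le(1-\eta\mu)V_k-\frac\eta n\sum_{i=1}^n\E_k\Psi_i(z_i^{k+1}).
\end{equation}

Strong convexity of $F$ says that $\sum_i\Psi_i(z)\ge0$ when all terms are evaluated at the same $z$. In \eqref{eq:V2} they are evaluated at different points, and this is where the gains are needed. By Lemma~\ref{lem:law}, the conditional law of $z_i^{k+1}$ is $\pi\nu+(1-\pi)\nu_i$, where $\nu$ does not depend on $i$, $0<\pi<1$, and
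\[
(1-\pi)(1+\theta)(\mu+\ell)\le\theta\mu .
\]
By \eqref{eq:sure}, this law is concentrated on $\{z\in\Zc:\Phi(z)\le(1+\theta)V_k\}$, and therefore so are $\nu$ and $\nu_i$. Assumption~\ref{as:rel} gives $\Psi_i\ge-(\mu+\ell)\Phi$. Thus
\begin{align*}
\frac1n\sum_i\E_k\Psi_i(z_i^{k+1})
&=\frac\pi n\int\sum_i\Psi_i\,d\nu+\frac{1-\pi}n\sum_i\int\Psi_i\,d\nu_i\\
&\ge-(1-\pi)(\mu+\ell)(1+\theta)V_k\ \ge\ -\theta\mu V_k .
\end{align*}
Substituting in \eqref{eq:V2} yields $\E_kV_{k+1}\le(1-(1-\theta)\eta\mu)V_k=\rho V_k$. So $\rho^{-k}V_k$ is a nonnegative supermartingale, and its initial value is
\[
V_0=\theta\eta\Delta+\frac1n\sum_i\big[\Dc_\phi(x^\star,x_i^0)-\eta\Dc_{f_i}(x^\star,x_i^0)\big]\le C_0 .
\]
Taking expectations proves the first claim. The maximal inequality for nonnegative supermartingales proves the second.
\end{proof}

As $\theta\to0$, the factor $\rho$ tends to the centralized factor in \eqref{eq:central}, while the communication per step grows only like $\log(1/\theta)$. With $\theta=1/4$, accuracy $\varepsilon$ takes $O(\frac L\mu\log\frac{C_0}\varepsilon)$ gradients per agent. For convex local functions, each gradient is accompanied by $O(s\gamma^{-1}\log n)$ communication rounds on a dynamic network, or $O(\gamma^{-1/2}\log n)$ on a fixed undirected one. For nonconvex local functions, $\log n$ becomes $\log(n(1+\ell/\mu))$. The number of rounds per step does not depend on $\varepsilon$, $d$ or $\phi$.

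We now prove the two lemmas. The first says that the functions minimized by the agents agree up to a small relative error, everywhere on $\Xc$.

\begin{lemma}\label{lem:model}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold for any gains in $[-\sigma,\sigma]$, all $k\ge0$ and all $i\in[n]$.
\begin{enumerate}
\item[(a)] $z_i^k\in\Zc$, $\;M_i^k\simeq\phi-\langle z_i^k,\cdot\rangle$, and $Y_i^k\simeq\eta(f_i-F)+\langle y_i^k,\cdot\rangle$.
\item[(b)] $M_i^k\ge0$, $\;\sum_jY_j^k=0$, and $|Y^k|_1\le\frac3\theta b_k$ on $\Xc$.
\item[(c)] $(1-\theta)b_k\le M_i^{k+1}\le(1+\theta)b_k$ on $\Xc$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$, part (a) and the first two claims of (b) follow from the definitions. By \eqref{eq:Blow}, $b_0\ge\theta\eta\Delta+\eta(F-F^\star)$, and so
\[
|Y^0|_1\le2\eta\tilde F=4\eta(F-F^\star)+2\eta\Delta\le\tfrac3\theta b_0 .
\]
Assume (a) and (b) at time $k$. We prove (c) at time $k$, and then (a) and (b) at time $k+1$.

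Fix $x\in\Xc$ and evaluate all functions at $x$, so that \eqref{eq:fun} becomes a recursion in $\R^n$. By \eqref{eq:Blow} the vector $B^k$ is nonnegative, so $|B^k-b_k\one|_1\le2b_k$. The vector $\hat U=U^k-b_k\one$ has mean zero, and
\[
|\hat U|_1\le\Big(2+\frac3\theta\Big)b_k\le\frac4\theta\,b_k .
\]
By Assumption~\ref{as:net}, every entry of $P_k\hat U=(P_k-J)\hat U$ is at most $\delta|\hat U|_1$ in absolute value, and the same holds for $Q_k\hat U$. In particular, $E^k=\hat U-P_k\hat U$ satisfies $|E^k|_1\le(1+\delta)|\hat U|_1$. Now $M^{k+1}=b_k\one+Q_k\hat U+Q_k\Xi_kE^k$, and the entries of $Q_k$ lie in $[0,(1+\delta)/n]$. Hence
\[
|M_i^{k+1}-b_k|\le\big(\delta+(1+\delta)^2\sigma\big)|\hat U|_1\le\frac{\theta^2}4\cdot\frac4\theta\,b_k=\theta b_k ,
\]
where we used $\sigma=\theta^2/5$ and $\delta\le\theta^2/40\le1/640$. This proves (c). We also have $Y^{k+1}=-(B^k-b_k\one)+P_k\hat U$. Thus $Y^{k+1}$ has mean zero, and
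\begin{equation}\label{eq:Ynext}
|Y^{k+1}|_1\le\Big(2+\frac{4\delta}\theta\Big)b_k\le\frac94\,b_k .
\end{equation}

Next we prove (a). From \eqref{eq:fun} and (a) at time $k$,
\[
B_i^k\simeq\phi-\langle z_i^k-\eta\nabla f_i(x_i^k),\cdot\rangle-\eta(f_i-F),
\qquad\text{so}\qquad
U_i^k\simeq\phi-\langle u_i^k,\cdot\rangle .
\]
The rows of $P_k$ and $Q_k$ sum to one. Therefore $E_i^k\simeq-\langle e_i^k,\cdot\rangle$, and both relations $\simeq$ in (a) hold at time $k+1$. By (c) and \eqref{eq:Blow}, $M_i^{k+1}\ge\frac{(1-\theta)\theta}nM_1^k$. The right side has bounded sublevel sets by \eqref{eq:coercive}. Hence so does the left side, and $z_i^{k+1}\in\Zc$.

Finally, $M^{k+1}\ge0$ by (c). The functions $B_i^{k+1}$ are now defined, and \eqref{eq:Blow} and (c) give $b_{k+1}\ge\theta(1-\theta)b_k\ge\frac34\theta b_k$. With \eqref{eq:Ynext}, this gives $|Y^{k+1}|_1\le\frac3\theta b_{k+1}$.
\end{proof}

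The second lemma says that the agents nearly agree in distribution. The dimension does not enter, because the perturbation acts in exactly the directions in which the agents disagree.

\begin{lemma}\label{lem:law}
Under the hypotheses of Theorem~\ref{thm:main}, there is $\pi\in(0,1)$ with $(1-\pi)(1+\theta)(\mu+\ell)\le\theta\mu$ and the following property. Given the gains of iterations $0,\dots,k-1$, there are probability measures $\nu,\nu_1,\dots,\nu_n$ such that $z_i^{k+1}$ has law $\pi\nu+(1-\pi)\nu_i$ for every $i$.
\end{lemma}

\begin{proof}
We drop the index $k$. Let $\bar u=\frac1n\sum_ju_j$ and $\hat u_j=u_j-\bar u$. Then $e=(I-(P-J))\hat u$ and $[Qu]_i=\bar u+[(Q-J)\hat u]_i$. Hence $[Qu]_i=\bar u+[Ce]_i$, where
\[
C=(Q-J)\sum_{t\ge0}(P-J)^t,\qquad |[C]_{ij}|\le\frac1n\sum_{t\ge0}\delta^{t+1}=\frac{\delta}{n(1-\delta)} .
\]
It follows that
\begin{equation}\label{eq:zeta}
z_i^{k+1}=\bar u+\frac1n\sum_{j=1}^n\zeta_{ij}\,e_j,\qquad \zeta_{ij}=n[C]_{ij}+n[Q]_{ij}\,\xi_j .
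\end{equation}
Fix $i$. The variables $\zeta_{i1},\dots,\zeta_{in}$ are independent. Each is uniform on an interval whose center is at most $\delta/(1-\delta)$ in absolute value and whose half-length lies between $\sigma(1-\delta)$ and $\sigma(1+\delta)$. All these intervals contain $[-\sigma',\sigma']$, where $\sigma'=\sigma(1-\delta)-\delta/(1-\delta)>0$. So the law of $(\zeta_{ij})_{j}$ dominates $\pi$ times the uniform law on $[-\sigma',\sigma']^n$, where
\[
\pi=\Big(\frac{\sigma'}{\sigma(1+\delta)}\Big)^n
\ge1-2n\delta-\frac{n\delta}{\sigma(1-\delta^2)}
\ge1-\frac45\cdot\frac{\theta\mu}{\mu+\ell}.
\]
The first inequality is Bernoulli's. The second follows from \eqref{eq:param}, since $\frac1{80}+\frac1{2(1-\delta^2)}\le\frac45$. As $1+\theta\le5/4$, the required bound on $1-\pi$ holds.

The affine map in \eqref{eq:zeta} from coefficients to $\R^d$ is the same for all agents. Let $\nu$ be the image of the uniform law on $[-\sigma',\sigma']^n$ under this map. Then the law of $z_i^{k+1}$ dominates $\pi\nu$, and we take $\nu_i$ to be the normalized remainder.
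\end{proof}

\section{Limits of Deterministic Averaging}

One might hope to dispense with the random gains by averaging more accurately or by taking smaller steps. This section shows that neither helps.

\subsection{Oracle Model and Hard Instances}

A \emph{deterministic method} makes at most $N$ queries and then outputs a point $\hat x\in\R^d$. Each query, and the output, is an arbitrary function of all earlier answers, so communication and computation are free. A \emph{local query} $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A \emph{mirror query} returns either $\phi(x)$ and $\nabla\phi(x)$ for a given $x$, or $\phi^\star(z)$ and $\nabla\phi^\star(z)$ for a given $z$. At most $K$ of the queries are local. We call $x$ an \emph{agreement point} of a run if all $n$ queries $(1,x),\dots,(n,x)$ are made, at any times.

Call $h:\R^d\to\R$ \emph{regular} if it is infinitely differentiable and $cI\preceq\nabla^2h\preceq c'I$ for some $0<c\le c'$. For $0\le\ell\le\mu$, let $\mathcal P(L,\mu,\ell,R)$ be the class of instances on $\Xc=\R^d$ that satisfy Assumption~\ref{as:rel} and have a regular DGF, infinitely differentiable local functions, and
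\[
\Dc_\phi(x^\star,0)\le R,\qquad \nabla f_i(x^\star)=0\quad\text{for all }i .
\]
Each $f_i+F$ is then convex and minimized at $x^\star$. So Assumptions \ref{as:basic} and \ref{as:dgf} hold, and $\Delta=0$.

To describe the hard instances, normalize $L=1$ and suppose that $\lambda\triangleq n(\mu+\ell)<1$. Given regular functions $a_1,c_1,\dots,a_n,c_n$, which we call \emph{blocks}, set
\begin{equation}\label{eq:blocks}
\phi=\sum_{i=1}^n(a_i+c_i),\qquad g_i=a_i+\lambda c_i,\qquad f_i=g_i-\ell\phi .
\end{equation}
Then $\Dc_{g_i}\ge0$ and $\lambda\Dc_\phi\le\sum_i\Dc_{g_i}\le\Dc_\phi$. This implies Assumption~\ref{as:rel}, and also $\Dc_F\le\frac1n\Dc_\phi$.

A \emph{configuration} consists of blocks, a finite set $A\subset\R^d$, and a point $v$ with $\nabla f_i(v)=0$ for all $i$. For $x\in A$ we write $p_i(x)=\Dc_{g_i}(v,x)$ and $q(x)=\Dc_\phi(v,x)$, so that
\begin{equation}\label{eq:cone}
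p_i(x)\ge0,\qquad \lambda q(x)\le\sum_ip_i(x)\le q(x).
\end{equation}
Let $w,\tau>0$. Target values $p_i'(x)$, for $i\in[n]$ and $x\in A$, are \emph{admissible} if
\begin{equation}\label{eq:adm}
p_i'(x)>0,\qquad\lambda\big(q(x)+w\big)<\sum_ip_i'(x)<q(x)+w .
\end{equation}
A \emph{lift} with these data is a new configuration, written with primes, with the same set $A$ and with $v'=v+\omega$ for a unit vector $\omega$, such that for all $x\in A$ and $i\in[n]$:
\begin{enumerate}
\item[(L1)] $\phi'(x)=\phi(x)$, $\;\nabla\phi'(x)=\nabla\phi(x)$, and $f_i'(x)=f_i(x)$;
\item[(L2)] $\nabla f_i'(x)=\nabla f_i(x)+\big(p_i(x)-\tau-p_i'(x)\big)\omega$, and $\omega$ is orthogonal to $x$, $\nabla\phi(x)$ and $\nabla f_i(x)$;
\item[(L3)] $\Dc_{g_i'}(v',x)=p_i'(x)$ and $\Dc_{\phi'}(v',x)=q(x)+w$;
\item[(L4)] $F'(v')=F(v)-\tau-\ell w$.
\end{enumerate}
A lift thus moves the minimizer in a new direction and lowers the optimal value. It preserves the answer to a query $(i,x)$ whenever $p_i'(x)=p_i(x)-\tau$. Lemma~\ref{lem:lift} below shows that lifts exist for all admissible data if $d>(2n+1)(|A|+1)$.

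\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\mu,R>0$, $0\le\ell\le\mu$ and $\lambda=n(\mu+\ell)/L\in(0,1)$. Let $m\ge0$, $1\le K\le N$ and $d>(2n+1)(N+3)$ be integers. For every deterministic method there is an instance in $\mathcal P(L,\mu,\ell,R)$, with $\Dc_F\le\frac Ln\Dc_\phi$, on which either the method has more than $m$ agreement points, or
\[
F(\hat x)-F^\star\ge\Big(\frac{L}{8K}+\frac\ell2\Big)(1-\lambda)^mR
\qquad\text{and}\qquad
\Dc_\phi(x^\star,\hat x)\ge\frac12(1-\lambda)^mR .
\]
\end{theorem}

\begin{proof}
After dividing $f_i$, $\mu$ and $\ell$ by $L$, we may take $L=1$. Put $\epsilon=(1-\lambda)^mR/(8K)$ and $\tau=\epsilon/(K+1)$. An adversary maintains a configuration and two numbers $r$ and $\beta$. Initially all blocks equal $\frac12\|\cdot\|^2$, and $A=\{0\}$, $v=0$, $r=2\epsilon$, $\beta=R$. A pair $(i,x)$ is \emph{marked} once it has been queried. The adversary keeps $q(0)+\beta=R$, together with the invariants
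\begin{align}
p_i(x)&\ge r&&\text{for every marked pair }(i,x),\label{eq:I1}\\
\textstyle\sum_ip_i(x)&\ge nr+\lambda\big(q(x)+\beta\big)&&\text{for every agreement point }x.\label{eq:I2}
\end{align}

\emph{Answering queries.} Mirror queries and repeated local queries are answered from the current configuration. After a mirror query, the point $x$ or $\nabla\phi^\star(z)$ is added to $A$.

On a new local query $(j,x_\circ)$, the adversary adds $x_\circ$ to $A$ and marks the pair. If this creates agreement point number $m+1$, it keeps the current instance forever, and the first alternative of the theorem holds. Otherwise it sets
\[
w=\begin{cases}2n\epsilon+\lambda\beta&\text{if $x_\circ$ has just become an agreement point,}\\ 2\epsilon&\text{if not,}\end{cases}
\qquad r'=r-\tau,\qquad\beta'=\beta-w .
\]
It takes $p_j'(x_\circ)=p_j(x_\circ)-\tau+w$, and $p_i'(x)=p_i(x)-\tau$ for all other marked pairs. It chooses the unmarked values as described below, performs a lift, and answers from the new configuration. By (L1) and (L2), all earlier answers remain correct. This includes the values of $\phi^\star$, since $\phi^\star(\nabla\phi(x))=\langle\nabla\phi(x),x\rangle-\phi(x)$. By (L3), $q(x)+\beta$ is unchanged for each $x\in A$.

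\emph{Bounds on $r$ and $\beta$.} There are at most $K$ such lifts, so always $\epsilon<r\le2\epsilon$. An agreement point takes $n$ local queries, so at most $\min\{m,K/n\}$ lifts create one. Each of these replaces $\beta$ by $(1-\lambda)\beta-2n\epsilon$, and each other lift replaces $\beta$ by $\beta-2\epsilon$. Hence every value of $\beta$, including $\beta'$ above, satisfies
\begin{equation}\label{eq:budget}
\beta\ge(1-\lambda)^mR-4K\epsilon=\tfrac12(1-\lambda)^mR>0 .
\end{equation}

\emph{Invariants and admissibility.} Since $w\ge2\epsilon\ge r$, every marked value satisfies $p_i'(x)\ge r'>0$. This preserves \eqref{eq:I1}. By \eqref{eq:cone}, the marked values at any $x\in A$ sum to less than $q(x)+w$.

If $x$ is not an agreement point, at least one value at $x$ is unmarked. We can therefore choose positive unmarked values so that the total lies strictly between $\lambda(q(x)+w)$ and $q(x)+w$.

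If $x$ is an earlier agreement point, both sides of \eqref{eq:I2} decrease by $n\tau$. If $x=x_\circ$ is a new agreement point, then \eqref{eq:cone} gives
\[
\sum_ip_i'(x)\ge\lambda q(x)-n\tau+2n\epsilon+\lambda\beta\ge nr'+\lambda\big(q(x)+w+\beta'\big).
\]
In both cases \eqref{eq:I2} is preserved. Since $r',\beta'>0$, it implies the lower bound in \eqref{eq:adm}. The data are thus admissible.

\emph{The output.} When the method stops, the adversary adds $\hat x$ to $A$ and lifts once more. This time it uses $w=\beta$, the value $\epsilon$ in place of $\tau$, and $p_i'(x)=p_i(x)-\epsilon$ for all marked pairs. Since $r>\epsilon$, these values are positive by \eqref{eq:I1}, and at agreement points they sum to more than $\lambda(q(x)+\beta)$ by \eqref{eq:I2}. At every point they sum to at most $q(x)$. Choosing the unmarked values as before gives admissible data. We have $|A|\le N+2$ throughout, so every lift exists.

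The final instance agrees with all answers, so the method outputs $\hat x$ on it. Its minimizer is $v'$, and $\Dc_{\phi'}(v',0)=q(0)+\beta=R$. By (L1), (L3), (L4) and the optimality of $v$ for $F$,
\[
F'(\hat x)=F(\hat x)\ge F(v)=F'(v')+\epsilon+\ell\beta,\qquad\Dc_{\phi'}(v',\hat x)\ge\beta .
\]
Together with \eqref{eq:budget}, this completes the proof.
\end{proof}

For $\ell=0$, the factor $1-\lambda$ is the one that \eqref{eq:central} guarantees on these instances for centralized mirror descent with step-size $n/L$. A deterministic method that always reaches accuracy $\varepsilon$ with $\mathrm{polylog}(1/\varepsilon)$ gradients therefore needs, to leading order, one agreement point for every centralized step. Exact agreement can be arranged, for example by electing a leader who broadcasts a point. The methods based on inexact averaging do not arrange it, as we now show.

Consider a method that starts from $x_i^0=0$ and $z_i^0=\nabla\phi(0)$, and iterates
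\begin{equation}\label{eq:class}
z_i^{k+1}\in\sum_{j=1}^n[G_k]_{ij}\nabla f_j(x_j^k)+\Sc_k,\qquad x_i^{k+1}=\nabla\phi^\star(z_i^{k+1}).
\end{equation}
Here $\Sc_k$ is the span of all $x_j^t$ and $z_j^t$ with $t\le k$ and all $\nabla f_j(x_j^t)$ with $t<k$. The coefficients and the output may be arbitrary deterministic functions of the answers received. We call this an \emph{inexact averaging method} if, for every $k$, the rows of $G_k$ are nonzero and not all equal.

The discrete-time algorithms of \citet{sun2020b} and \citet{sun2021} are of this kind, with $G_k$ a multiple of $I$. So is gradient tracking in the dual space, with $G_k=-\eta W^t$, for any nonzero step-size and any number $t$ of rounds such that $W^t\neq J$. Algorithm \eqref{eq:alg} with a fixed sequence of gains has $G_k=-\eta Q_k(I+\Xi_k(I-P_k))$. Its rows sum to $-\eta$, and the last factor is invertible because $2\sigma<1$. It is therefore of this kind whenever $Q_k\ne J$ for all $k$.

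\begin{corollary}\label{cor:avg}
Let $\mu,R>0$, $0\le\ell\le\mu$, $L=2n(\mu+\ell)$, $T\ge1$ and $d>(2n+1)(2nT+4)$. For every inexact averaging method there is an instance in $\mathcal P(L,\mu,\ell,R)$, with $\mu\Dc_\phi\le\Dc_F\le4\mu\Dc_\phi$, on which the output after $T$ iterations satisfies
\[
F(\hat x)-F^\star\ge\Big(\frac\mu{8T}+\frac\ell4\Big)R
\qquad\text{and}\qquad
\Dc_\phi(x^\star,\hat x)\ge\frac R4 .
\]
\end{corollary}

\begin{proof}
Run the adversary of Theorem~\ref{thm:lower} with $\lambda=1/2$, $m=1$, $K=nT$ and $N=2nT+1$. It suffices to show that $0$ is the only agreement point. We show by induction that, for $k\ge1$, the points $x_1^k,\dots,x_n^k$ are not all equal and differ from all points of earlier iterations.

Suppose this holds up to iteration $k$; there is nothing to assume for $k=0$. Then each local query of iteration $k$ is new and creates no second agreement point, so each triggers a lift. By (L2), the returned gradient has inner product $-w\neq0$ with a vector $\omega$ that is orthogonal to $\Sc_k$ and to all gradients returned before. Hence the $n$ gradients of iteration $k$ are linearly independent modulo $\Sc_k$. By the condition on $G_k$, the vectors $z_i^{k+1}$ lie outside $\Sc_k$ and are not all equal. The claim for $k+1$ follows because $\nabla\phi^\star$ is injective.
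\end{proof}

On the same class, Theorem~\ref{thm:main} with $\theta=1/4$ gives $C_0\le2R$ and $\rho\le1-1/(8n)$. To reach $F(\hat x)-F^\star\le\varepsilon\mu R$ on every instance, random gains thus need $O(n\log(n/\varepsilon))$ iterations. Deterministic inexact averaging needs $\Omega(1/\varepsilon)$ iterations if $\ell=0$. If $\ell>0$ and $\varepsilon\le\ell/(4\mu)$, no finite number suffices uniformly over the dimension and the DGF.

For $\ell=0$ and fixed $n$, the order $1/T$ is exact. Indeed, run \eqref{eq:alg} with zero gains. Then $\frac1n\sum_iM_i^{k+1}(x^\star)=V_k$, and \eqref{eq:fun}, \eqref{eq:sure} and $\Dc_{f_i}\ge0$ give
\[
V_{k+1}\le V_k-\frac{(1-\theta)^2\eta}n\sum_i\big(F(x_i^{k+1})-F^\star\big).
\]
Summing over $k$ yields $\frac1{nT}\sum_{k=1}^T\sum_i(F(x_i^k)-F^\star)\le3LC_0/T$.

It remains to construct the lifts. This takes two lemmas.

\begin{lemma}\label{lem:interp}
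Let $A\subset\R^d$ be finite. For each $x\in A$ let $l_x$ be an affine function, and suppose that $l_x(x)>l_{x'}(x)$ for all distinct $x,x'\in A$. Then there is a regular function $h$ with $h(x)=l_x(x)$ and $\nabla h(x)=\nabla l_x$ for all $x\in A$.
\end{lemma}

\begin{proof}
Let $h_x=l_x+\frac c2\|\cdot-x\|^2$. For small $c>0$ we still have $h_x(x)>h_{x'}(x)$ for distinct $x,x'\in A$. Then $\max_xh_x=\frac c2\|\cdot\|^2+\psi$, where $\psi$ is a maximum of finitely many affine functions and is affine near each point of $A$. Convolve $\psi$ with a smooth, even probability density of sufficiently small compact support. The result is smooth and convex, and it equals $\psi$ near $A$. Its Hessian is bounded because $\psi$ is Lipschitz. Adding $\frac c2\|\cdot\|^2$ gives $h$.
\end{proof}

\begin{lemma}\label{lem:lift}
If $d>(2n+1)(|A|+1)$, then a lift exists for all $w,\tau>0$ and all admissible values $p_i'(x)$.
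\end{lemma}

\begin{proof}
By the bound on $d$, there is a unit vector $\omega$ orthogonal to $x$ and $\nabla h(x)$ for every $x\in A\cup\{v\}$ and each of the $2n$ blocks $h$. Put $v'=v+\omega$, and note that $v'\notin A$. For $x\in A$, let $q'(x)=q(x)+w$ and $\Sigma(x)=\sum_ip_i'(x)$, and define
\[
s_{a_i}(x)=\frac{p_i'(x)}{\Sigma(x)}\cdot\frac{\Sigma(x)-\lambda q'(x)}{1-\lambda},
\qquad
s_{c_i}(x)=\frac{p_i'(x)}{\Sigma(x)}\cdot\frac{q'(x)-\Sigma(x)}{1-\lambda}.
\]
These numbers are positive by \eqref{eq:adm}, and
\begin{equation}\label{eq:split}
s_{a_i}(x)+\lambda s_{c_i}(x)=p_i'(x),\qquad\sum_i\big(s_{a_i}(x)+s_{c_i}(x)\big)=q'(x).
\end{equation}
Since $\lambda\ne1$, there are $\alpha_a,\alpha_c\in\R$ with $\alpha_a+\lambda\alpha_c=-\tau$ and $n(\alpha_a+\alpha_c)=w$. Write $\alpha_h=\alpha_a$ for the blocks $h=a_i$, and $\alpha_h=\alpha_c$ for the blocks $h=c_i$. Let
\[
t=\frac{\tau+\ell w}{1+\lambda-2n\ell},
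\]
which is positive because $n\ell<\lambda<1$. For each block $h$, prescribe the data
\begin{align*}
h'(x)&=h(x),&\nabla h'(x)&=\nabla h(x)+\big(\Dc_h(v,x)+\alpha_h-s_h(x)\big)\omega\qquad(x\in A),\\
h'(v')&=h(v)+\alpha_h,&\nabla h'(v')&=\nabla h(v)+(\alpha_h+t)\,\omega .
\end{align*}
By the choice of $\omega$, for $x,x'\in A$ with $x\ne x'$ the divergences computed from these data are
\[
\Dc_{h'}(x,x')=\Dc_h(x,x')>0,\qquad
\Dc_{h'}(v',x)=s_h(x)>0,\qquad
\Dc_{h'}(x,v')=\Dc_h(x,v)+t>0 ,
\]
where the last two identities hold for every $x\in A$. Lemma~\ref{lem:interp}, applied on $A\cup\{v'\}$, gives a regular function $h'$ with these values and gradients. Define $\phi'$, $g_i'$ and $f_i'$ from the new blocks by \eqref{eq:blocks}.

At $x\in A$ all values are unchanged. By \eqref{eq:split}, the gradient of $\phi$ changes by $(q(x)+w-q'(x))\omega=0$, and the gradient of $g_i$ changes by $(p_i(x)-\tau-p_i'(x))\omega$. This gives (L1) and (L2). Property (L3) follows from $\Dc_{h'}(v',x)=s_h(x)$ and \eqref{eq:split}. We have $g_i'(v')=g_i(v)-\tau$ and $\phi'(v')=\phi(v)+w$, which gives (L4). Finally,
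\[
\nabla f_i'(v')=\nabla f_i(v)+\big(-\tau-\ell w+t(1+\lambda-2n\ell)\big)\omega=0 ,
\]
so the new blocks, the set $A$ and the point $v'$ form a configuration.
\end{proof}

\section{Conclusion}

We asked whether distributed mirror descent can match the linear rate of centralized mirror descent when only the global function is strongly convex. With randomized integral feedback it can, for every Legendre DGF, in discrete time and on dynamic networks. A deterministic black-box method can do so only by making all agents evaluate their gradients at exactly the same point again and again. Approximate agreement of the iterates is not enough, whereas approximate agreement of their distributions is.

Some questions remain. Our lower bound uses a high dimension and gives no control on the condition number of the hard DGF. It therefore leaves room for deterministic rates tailored to a particular DGF, such as the entropy. Our upper bound uses the largest local smoothness constant, which can exceed that of the global function. We also do not know whether the factor $\log n$ in the communication per step is necessary.

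\end{document}
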